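\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ox}{\overline{x}}

\title{\bf Kaplansky's parity and symmetric linear games over self-dual cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A skew-symmetric transformation defines a linear game with value zero over any self-dual cone. Over the nonnegative orthant, the optimal strategy of a generic such game has odd support and is given by Pfaffians. We determine what is left of this parity over other cones. Our main result implies that when a skew-symmetric transformation of maximal rank is put in random position, its optimal strategy is almost surely unique and has a distribution that does not depend on the transformation. Up to scaling, it is the projection of a Gaussian vector onto the cone, weighted by one minus a Jacobian determinant. Over a symmetric cone, the parity obstruction disappears on every face that is not a direct factor. An integer polynomial $(1-t)^{n-m}(1+t)^m$ takes its place: multiplied by the solid angle of the cone, it gives the exact difference between the distribution of the rank of the optimal strategy and that of the number of positive eigenvalues of a Gaussian element. For the matrix algebras, the same polynomial appears in the algebraic degree of the optimal strategy.
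\end{abstract}

\section{Introduction}

Matrix games with a skew-symmetric payoff matrix obey a parity rule. Kaplansky observed in \cite{kap1} that only those of odd order can be completely mixed, and in \cite{kap2} he identified the completely mixed ones by their Pfaffians. Fisher and Reeves \cite{fr}, for tournaments, and Brandl \cite{brandl}, in general, showed that a random game of this kind has no other preference: all odd supports are equally likely. (Brandl attributes the case of independent, identically distributed entries to an unpublished manuscript of Roberts.) Gowda and Ravindran \cite{gr} replaced the nonnegative orthant in a matrix game by a self-dual cone. In that setting, Gowda \cite{gowda} proved that a $Z$-transformation with value zero is completely mixed exactly when it is space-irreducible. For a skew-symmetric $Z$-transformation on a Euclidean Jordan algebra, he showed that this means having a one-dimensional kernel. Here we consider all skew-symmetric transformations, and study where in the cone the optimal strategy lies.

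Let us fix the setting. Let $K$ be a self-dual cone in a real inner product space $\V$ of dimension $d$, and let $e$ belong to the interior $K^\circ$. In the linear game $(L,e)$, two players pick $x$ and $y$ from
$$\Delta(e):=\{x\in K:\langle x,e\rangle=1\},$$
and the second pays $\langle L(x),y\rangle$ to the first. The game is \emph{symmetric} \cite{gc} if $L^T=-L$. It then has value zero, and the optimal strategies of either player are the $x\in\Delta(e)$ with $L(x)\in K$. It is \emph{completely mixed} if all of these lie in $K^\circ$. The classical facts are as follows.

\begin{theorem}[\cite{kap1,kap2,brandl}]\label{classical}
Let $K=\R^d_+$ and let $L$ be a skew-symmetric matrix.
\begin{itemize}
\item[$(1)$] The game is completely mixed if and only if $d$ is odd and the principal Pfaffians of order $d-1$ are nonzero and alternate in sign. The optimal strategy is then proportional to the vector of their absolute values.
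\item[$(2)$] If the optimal strategy is unique, its support has odd size.
\item[$(3)$] Suppose $L$ is random, its law is invariant under conjugation by diagonal $\pm1$ matrices, and the optimal strategy is almost surely unique. Then each set of odd size is the support with probability $2^{1-d}$.
\end{itemize}
\end{theorem}

The proofs of $(2)$ and $(3)$ go through the finitely many faces of the orthant one at a time. A semidefinite cone has a continuum of faces, and it is not clear what should be odd there. This raises the question:
\begin{center}
\emph{What becomes of Kaplansky's parity over a self-dual cone?}
\end{center}
Let $g$ be a standard Gaussian vector in $\V$, let $z^+$ be the projection of $z$ onto $K$, and let $J_K$ be the Jacobian determinant of $z\mapsto z-2z^+$. Write $p(K):=\Pr(g\in K)$ for the solid angle of $K$. Our main result, Theorem \ref{main}, contains Item $(3)$ as well as the following statement.
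\begin{itemize}
\item \emph{Fix any skew-symmetric $A$ with $\dim\ker A\le1$, and let $U$ be a uniformly random orthogonal transformation. Then $UAU^T$ almost surely has a unique optimal strategy $\ox$, and the ray of $\ox$ is distributed as the ray of $g^+$ under the weight $1-J_K(g)$.}
\end{itemize}
Over the orthant, this weight is $2$ on odd supports and $0$ on even ones. As applications, we find the probability that a symmetric game is completely mixed, and the distribution of the solution of a random skew-symmetric complementarity problem.

In Section 4, $K$ is the symmetric cone of a Euclidean Jordan algebra of rank $n$. We attach to it a polynomial $\sum_r\chi_rt^r=(1-t)^{n-m}(1+t)^m$, in which $m=\lfloor n/2\rfloor$ for real symmetric matrices and $m=0$ for complex Hermitian matrices and for $\R^n$. We prove that
\begin{itemize}
\item \emph{$\Pr(\rank\ox=r)=\Pr(g\text{ has exactly $r$ positive eigenvalues})-\chi_r\,p(K)$;}
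\item \emph{the only ranks that a generic game avoids are those of the even-dimensional direct factors of $K$;}
\item \emph{over real, complex, or quaternion Hermitian matrices, an optimal strategy of rank $r<n$ has algebraic degree $\frac12(\mathrm{ED}_r-\chi_r)$, where $\mathrm{ED}_r$ is the generic Euclidean distance degree of the variety of elements of rank at most $r$.}
\end{itemize}

Apart from \cite{brandl}, the closest earlier work known to us is that of Amelunxen and B\"urgisser \cite{ab}. They express the law of the solution of a Gaussian conic program through the curvature measures of the cone, and give integral formulas for its rank in the semidefinite case. They also point out a parallel with the algebraic degree of semidefinite programming \cite{nrs}; Section 4.2 follows that lead. Random matrix games without skew-symmetry are a separate subject, for which see \cite{cm}.

\section{Preliminaries}

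We will approximate a self-dual cone by polyhedral cones that are not self-dual. So in Sections 2 and 3, unless stated otherwise, \emph{$K$ is any proper cone in $\V$} (closed, convex, pointed, with nonempty interior), $K^*$ is its dual, and $e\in(K^*)^\circ$. The relative interior of a convex set $F$ is denoted by $\ri F$. We write $\E[X;B]$ for the expectation of $X$ times the indicator of the event $B$.

\subsection{Symmetric games}

For a skew-symmetric $L$, consider the closed convex cone
$$\Sol(L,K):=\{x\in K: L(x)\in K^*\}.$$
By the min-max theorem, the game with payoff $\langle L(x),y\rangle$ on $\Delta(e)\times\Delta(e)$ has value zero, and its optimal strategies form the nonempty set $\Sol(L,K)\cap\Delta(e)$. We call $L$ \emph{regular} if this set consists of one point, which we denote by $\ox$. For each $j$, the transformations having two optimal strategies at distance at least $1/j$ form a closed set. Hence the regular ones form a Borel set.

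The notation $K^m\uparrow K$ means that $K^1\subseteq K^2\subseteq\cdots$ are proper cones whose union is a dense subset of $K$.

\begin{proposition}\label{continuity}
Suppose $K^m\uparrow K$, $L_m\to L$, and $L$ is regular relative to $K$. If $x^m\in\Sol(L_m,K^m)\cap\Delta(e)$, then $x^m\to\ox$.
\end{proposition}

\begin{proof}
The set $\Delta(e)$ is compact. A cluster point $x$ satisfies $\langle L(x),y\rangle\ge0$ for all $y\in\bigcup_mK^m$, hence for all $y\in K$. So $x=\ox$.
\end{proof}

\subsection{The projection and its Jacobian}

Put $z^-:=z^+-z$. By Moreau's decomposition theorem,
\begin{equation}\label{moreau}
(z^+,z^-)=(x,y)\iff z=x-y,\quad x\in K,\quad y\in K^*,\quad\langle x,y\rangle=0 .
\end{equation}
The map $R(z):=z-2z^+=-(z^+ + z^-)$ therefore preserves norms. It is $1$-Lipschitz because $\|z^+-w^+\|^2\le\langle z^+-w^+,z-w\rangle$. Thus
$$J_K(z):=\det R'(z)$$
is defined almost everywhere, and $|J_K|\le1$.

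\begin{proposition}\label{jacobian}
Suppose $K^m\uparrow K$, and let $\Pi_m$ be the projection onto $K^m$. Then $\Pi_m(z)\to z^+$ for all $z$, and $\E[h(g)J_{K^m}(g)]\to\E[h(g)J_K(g)]$ for every bounded Borel function $h$.
\end{proposition}

\begin{proof}
Since $\Pi_m(z)\in K$, we have
$$\|\Pi_m(z)-z^+\|^2\le\|z-\Pi_m(z)\|^2-\|z-z^+\|^2\to0.$$
So the $1$-Lipschitz maps $I-2\Pi_m$ converge to $R$ pointwise, and hence weakly in $W^{1,q}(B)$ for every ball $B$ and $d<q<\infty$. Under such convergence, Jacobian determinants converge weakly in $L^{q/d}(B)$ (\cite{evans}, Section 8.2.4). This gives the claim for $h$ with bounded support. The general case follows because all the Jacobians are bounded by $1$.
\end{proof}

\subsection{Random symmetric games}

Fix an orthogonal decomposition
$$\V=\V_1\times\cdots\times\V_k,\qquad K=K_1\times\cdots\times K_k,$$
where $k=1$ is always allowed, and let $G:=O(\V_1)\times\cdots\times O(\V_k)$. A bounded Borel function $f$ on $\V$ is \emph{scale-free} if
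$$f(t_1x_1,\ldots,t_kx_k)=f(x_1,\ldots,x_k)\quad\text{for all }t_1,\ldots,t_k>0.$$

\begin{definition}
A random skew-symmetric $L$ is admissible if $ULU^T$ has the same law as $L$ for every $U\in G$, and one of the following holds:
\begin{itemize}
\item[$(A)$] $L$ has a density on the space of skew-symmetric transformations;
\item[$(B)$] $k=1$ and $\dim\ker L\le1$ almost surely.
\end{itemize}
\end{definition}

The \emph{Gaussian} skew-symmetric transformation has independent standard normal entries above the diagonal in an orthonormal basis. It is of type $(A)$, and also of type $(B)$ when $k=1$. The transformation $UAU^T$ of the Introduction is of type $(B)$. For the orthant with $k=d$, the group $G$ consists of the diagonal $\pm1$ matrices, and a scale-free function of $x\in K$ is a function of its support.

\section{The distribution of the optimal strategy}

We need two lemmas. The first gives uniqueness almost everywhere on every orbit of maximal rank.

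\begin{lemma}\label{unique}
Let $A$ be skew-symmetric with $\dim\ker A\le1$. Then $UAU^T$ is regular for almost every $U\in O(\V)$. Consequently, Lebesgue almost every skew-symmetric transformation is regular, and an admissible $L$ is almost surely regular.
\end{lemma}

\begin{proof}
We may assume $d\ge2$. Let $N:=\dim O(\V)$, and let $\mathrm{St}$ be the manifold of orthonormal pairs in $\V$, which has dimension $2d-3$. Fix $(u_1,u_2)\in\mathrm{St}$. The map $\pi(Q):=(Qu_1,Qu_2)$ is a surjective submersion from $O(\V)$ to $\mathrm{St}$. As $A$ is skew-symmetric,
$$\Gamma:=\{(w,Aw/\|Aw\|):\|w\|=1,\ Aw\ne0\}$$
is a submanifold of $\mathrm{St}$ of dimension $d-1$. So $M:=\pi^{-1}(\Gamma)$ is a manifold of dimension $N-d+2$.

On the open set where $z^+\ne0$ and $z^-\ne0$, the map $\alpha(z):=(z^+/\|z^+\|,z^-/\|z^-\|)$ is locally Lipschitz with values in $\mathrm{St}$. Using local sections of $\pi$, cover this set by countably many open sets $\Omega_\nu$, each carrying a Lipschitz map $Q_\nu:\Omega_\nu\to O(\V)$ with $\pi\circ Q_\nu=\alpha$. Define
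$$\psi_\nu:\Omega_\nu\times M\to O(\V),\qquad\psi_\nu(z,Q):=Q_\nu(z)Q^T.$$
This is a locally Lipschitz map from a manifold of dimension $N+2$ to one of dimension $N$. By the coarea formula (\cite{federer}, 3.2.11), for almost every $U$, all the fibers $\psi_\nu^{-1}(U)$ have $\sigma$-finite two-dimensional Hausdorff measure. Fix such a $U$, put $L=UAU^T$, and let
$$Z:=\{x-bL(x): x\in\Sol(L,K)\setminus\ker L,\ b>0\}.$$
For $z=x-bL(x)\in Z$, (\ref{moreau}) gives $z^+=x$ and $z^-=bL(x)$. Hence $z$ lies in some $\Omega_\nu$, and $U^T$ maps the pair $\alpha(z)$ into $\Gamma$. This means that $Q:=U^TQ_\nu(z)$ belongs to $M$, and we have $\psi_\nu(z,Q)=U$. So $Z$ is covered by the projections of the fibers, and has Hausdorff dimension at most $2$. The same is true of its image under the Lipschitz map $z\mapsto(z^+,\|z^-\|)$, which is
$$\big(\Sol(L,K)\setminus\ker L\big)\times(0,\infty).$$
If the convex cone $\Sol(L,K)$ had dimension at least $2$, this set would have dimension at least $3$, because $\dim\ker L\le1$. Thus $L$ is regular.

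By Fubini's theorem, any $L$ of type $(B)$ is almost surely regular. Applied to the Gaussian transformation, this shows that the irregular transformations form a Lebesgue null set, which covers type $(A)$.
\end{proof}

The second lemma treats polyhedral cones, where parity persists. Its proof follows the face-by-face scheme of \cite{brandl}, with orthogonal transformations in place of sign changes.

\begin{lemma}\label{polyhedral}
Let $K$ be polyhedral, $F$ a face of $K$, $L$ admissible of type $(A)$, and $f$ scale-free. Then
$$\E[f(\ox);\,\ox\in\ri F]=\big(1-(-1)^{\dim F}\big)\,\E[f(g^+);\,g^+\in\ri F].$$
Moreover, $J_K(z)=(-1)^{\dim F}$ for almost every $z$ with $z^+\in\ri F$.
\end{lemma}

\begin{proof}
Write $F=F_1\times\cdots\times F_k$ and $W:=F-F=W_1\times\cdots\times W_k$. Let $P$ be the orthogonal projection onto $W$, and put $F^\diamond:=K^*\cap W^\perp$. An element of $K^*$ is orthogonal to a point of $\ri F$ if and only if it lies in $F^\diamond$. By (\ref{moreau}),
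\begin{equation}\label{cell}
z^+\in\ri F\iff Pz\in\ri F\ \text{ and }\ Pz-z\in F^\diamond,
\end{equation}
and then $z^+=Pz$. These $z$ form a convex set, on whose interior $J_K=\det(I-2P)=(-1)^{\dim F}$. This proves the last assertion.

As $\langle x,L(x)\rangle=0$, a point $x\in\ri F$ lies in $\Sol(L,K)$ if and only if $L(x)\in F^\diamond$. In that case $x$ is in the kernel of the skew-symmetric transformation $L_W:=PL|_W$. If $\dim F$ is even, this kernel is almost surely $\{0\}$, and both sides of the identity vanish.

Let $\dim F$ be odd. Then $\ker L_W$ is almost surely a line. Choose one of its two unit vectors $\xi$ by tossing a fair coin, and put $\eta:=L(\xi)\in W^\perp$. For regular $L$, we have $\ox\in\ri F$ exactly when one of the two choices satisfies $\xi\in\ri F$ and $\eta\in F^\diamond$. Since $K$ is pointed, at most one choice does. Therefore
\begin{equation}\label{coin}
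\E[f(\ox);\,\ox\in\ri F]=2\,\E[f(\xi);\,\xi\in\ri F,\ \eta\in F^\diamond].
\end{equation}
Let $W_i'$ be the orthogonal complement of $W_i$ in $\V_i$. Almost surely, $\xi_i\ne0$ whenever $W_i\ne\{0\}$, and $\eta_i\ne0$ whenever $W_i'\ne\{0\}$. Indeed, it is enough to check this for Gaussian $L$, and then $\xi$ is uniform on the unit sphere of $W$ and $\eta$ is standard Gaussian in $W^\perp$.

For $U$ in the subgroup $\prod_iO(W_i)\times O(W_i')$ of $G$, replacing $L$ by $ULU^T$ replaces $(\xi,\eta)$ by $(U\xi,U\eta)$. So the law of $(\xi,\eta)$ is invariant under this subgroup. Hence the directions of the nonzero components $\xi_i,\eta_i$ are independent and uniform on their spheres, just as for the pair $(Pg,Pg-g)$. The sets $\ri F$ and $F^\diamond$ are products of cones, so the integrand on the right of (\ref{coin}) depends only on these directions. We may thus replace $(\xi,\eta)$ by $(Pg,Pg-g)$, and (\ref{cell}) finishes the proof.
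\end{proof}

Face dimensions do not pass to the limit under polyhedral approximation, but Jacobians do. This leads to our main result.

\begin{theorem}\label{main}
Let $K$ be a proper cone and $L$ be admissible. Then the optimal strategy $\ox$ is almost surely unique, and for every scale-free $f$,
\begin{equation}\label{law}
\E f(\ox)=\E\big[f(g^+)\,\big(1-J_K(g)\big)\big].
\end{equation}
\end{theorem}

\begin{proof}
Uniqueness is Lemma \ref{unique}. Put $\widehat x_i:=x_i/\|x_i\|$, with $\widehat0:=0$. A scale-free function has the form $f(x)=\phi(\widehat x_1,\ldots,\widehat x_k)$, where $\phi$ is defined on the compact set $\prod_i\{u\in\V_i:\|u\|\in\{0,1\}\}$. Each side of (\ref{law}) integrates $\phi$ against a finite measure on this set, so we may assume that $\phi$ is continuous. Then
\begin{equation}\label{conv}
\big[x^m\to x,\text{ and }x^m_i=0\text{ for large $m$ whenever }x_i=0\big]\Rightarrow f(x^m)\to f(x).
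\end{equation}

\emph{Type $(A)$.} Choose polyhedral cones $K_i^m\uparrow K_i$ and let $K^m:=\prod_iK_i^m$. Almost surely $L$ is regular relative to every $K^m$; let $x^m$ be the corresponding optimal strategy. Summing Lemma \ref{polyhedral} over the faces of $K^m$ gives
\begin{equation}\label{lawm}
\E f(x^m)=\E\big[f(\Pi_m(g))\,(1-J_{K^m}(g))\big].
\end{equation}

Consider the right side. If $(z^+)_i=0$, then $-z_i\in K_i^*\subseteq(K_i^m)^*$, so $\Pi_m(z)_i=0$ for all $m$. By (\ref{conv}), $f(\Pi_m(z))\to f(z^+)$ for every $z$. As $|1-J_{K^m}|\le2$, replacing $f(\Pi_m(g))$ by $f(g^+)$ changes the right side of (\ref{lawm}) by an amount tending to zero. By Proposition \ref{jacobian}, it therefore converges to the right side of (\ref{law}).

For the left side, we claim that almost surely
\begin{equation}\label{strict}
\ox_i=0\ \Rightarrow\ L(\ox)_i\in(K_i^*)^\circ .
\end{equation}
This is vacuous if $k=1$. Otherwise, let $L'$ be the compression of $L$ to $\V_i^\perp$ and $K':=\prod_{j\ne i}K_j$. By Lemma \ref{unique}, $\Sol(L',K')$ is almost surely a ray; let $x'$ be its unit vector. Given $L'$, the vector $L(x')_i$ has a density in $\V_i$, so it almost surely avoids the boundary of $K_i^*$. If $\ox_i=0$, then $\ox\in\Sol(L',K')$ is a positive multiple of $x'$. Since $L(\ox)_i\in K_i^*$, the claim follows.

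By Proposition \ref{continuity}, $x^m\to\ox$. The numbers $\langle x^m_j,L(x^m)_j\rangle$ are nonnegative and add up to zero, so they all vanish. If $\ox_i=0$, then (\ref{strict}) gives $L(x^m)_i\in(K_i^*)^\circ$ for large $m$. As $x_i^m\in K_i$, this forces $x_i^m=0$. By (\ref{conv}) and bounded convergence, $\E f(x^m)\to\E f(\ox)$. This proves (\ref{law}).

\emph{Type $(B)$.} Let $L_0$ be Gaussian and independent of $L$. Each $L+\frac1mL_0$ is admissible of type $(A)$, so its optimal strategy satisfies (\ref{law}). These strategies converge to $\ox$ almost surely, by Proposition \ref{continuity}. Since $k=1$ and $\ox\ne0$, (\ref{conv}) allows us to pass to the limit.
\end{proof}

\noindent{\bf Remarks.} (i) For the orthant with $k=d$, we recover Theorem \ref{classical}(3) when $L$ has a density. The general case follows on applying this to $L+\frac1mL_0$. Indeed, a unique optimal strategy of a matrix game is strictly complementary (\cite{brandl}, Lemma 1), so its support is unchanged by small perturbations.

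(ii) For polyhedral $K$ and $k=1$, the right side of (\ref{law}) is twice the sum of the odd curvature measures of $K$. The case $f=1$ gives
\begin{equation}\label{gb}
\E J_K(g)=0,
\end{equation}
which is a form of the known conic Gauss--Bonnet relation; see \cite{ab}.

\begin{corollary}\label{cm}
Let $K$ be self-dual and $L$ be admissible. The game is completely mixed with probability $2p(K)$ if $d$ is odd, and with probability $0$ if $d$ is even. Among self-dual cones of dimension $d\ge3$, the Lorentz cones are the only maximizers of $p(K)$, and $p(K)\le2^{-d/2}$.
\end{corollary}

\begin{proof}
Let $f$ be the indicator of $K^\circ$. We have $z^+\in K^\circ$ if and only if $z\in K^\circ$, and there $R(z)=-z$. So (\ref{law}) gives the probability $(1-(-1)^d)p(K)$.

The unit vectors of $K$ form a closed set of spherical diameter at most $\pi/2$. By the spherical isodiametric inequality \cite{bs}, such a set has at most the measure of a cap of radius $\pi/4$, with equality only for such a cap. This cap generates a Lorentz cone $\{x:\sqrt2\langle x,u\rangle\ge\|x\|\}$, where $\|u\|=1$. The part of that cone in the unit ball lies in the ball of radius $1/\sqrt2$ about $u/\sqrt2$, which gives the bound.
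\end{proof}

The complementarity problem for $Z$-transformations with value zero is proposed for study in \cite{gowda}. For skew-symmetric transformations, it turns out to carry the opposite parity. Recall that LCP$(L,K,q)$ asks for $x\in K$ with $L(x)+q\in K^*$ and $\langle x,L(x)+q\rangle=0$.

\begin{corollary}
Let $L$ be skew-symmetric. Suppose $(L,q)$ has a joint density and has the same law as $(ULU^T,Uq)$ for all $U\in G$. Then LCP$(L,K,q)$ is solvable with probability $\frac12$. Given this event, the solution $x$ is almost surely unique, and for scale-free $f$,
$$\E[f(x)\mid\text{solvable}]=\E\big[f(g^+)\,(1+J_K(g))\big].$$
\end{corollary}

\begin{proof}
On $\V\times\R$, let $\widetilde L(x,t):=(L(x)+tq,-\langle q,x\rangle)$. Conjugation by $(U,\pm1)$ acts on $(L,q)$ as $\pm U$ does, so $\widetilde L$ is admissible of type $(A)$ for $K_1\times\cdots\times K_k\times\R_+$. Since $\langle x,L(x)+q\rangle=\langle q,x\rangle$, the vector $x$ solves the problem if and only if $(x,1)\in\Sol(\widetilde L,K\times\R_+)$. Also $J_{K\times\R_+}(z,t)=-J_K(z)$ for $t>0$. Theorem \ref{main}, applied to $f(x)$ times the indicator of $t>0$, yields uniqueness and
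$$\E[f(x);\,\text{solvable}]=\tfrac12\,\E\big[f(g^+)(1+J_K(g))\big].$$
By (\ref{gb}), the right side is $\frac12$ when $f=1$.
\end{proof}

\section{Parity on symmetric cones in Euclidean Jordan algebras}

From now on, $\V$ is a Euclidean Jordan algebra of rank $n$ with the trace inner product, $K$ is its cone of squares, and the factors $\V_i$ of Section 2.3 are ideals. Our reference for the background is \cite{fk}. We write $\mathcal S^n$ and $\mathcal H^n$ for the algebras of real symmetric and complex Hermitian $n\times n$ matrices.

Each $z\in\V$ has a spectral decomposition $z=\sum_i\lambda_ie_i$ along a Jordan frame, which is unique up to order when the eigenvalues $\lambda_i$ are distinct. We have $z^+=\sum_i\max\{\lambda_i,0\}e_i$. So $\rank z^+$ is the number of positive eigenvalues of $z$, and
$$R(z)=-\sum_i|\lambda_i|e_i.$$
The frame determines a Peirce decomposition $\V=\bigoplus_{j\le i}\V_{ij}$ with $\V_{ii}=\R e_i$. If $\V$ is simple, the spaces $\V_{ij}$ with $j<i$ have a common dimension $a\ge1$. It equals $1$, $2$, $4$ for real, complex, and quaternion Hermitian matrices. (When $n=1$, the value of $a$ plays no role.)

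We use Kor\'anyi's formula (see \cite{sun}). If $\varphi$ is smooth near the distinct numbers $\lambda_i$, then the map $\sum\lambda_ie_i\mapsto\sum\varphi(\lambda_i)e_i$ is continuously differentiable near $z$. Its derivative is multiplication by $\varphi'(\lambda_i)$ on $\V_{ii}$, and by $(\varphi(\lambda_i)-\varphi(\lambda_j))/(\lambda_i-\lambda_j)$ on $\V_{ij}$.

\begin{definition}
The parity polynomial of a simple algebra $\V$ is
$$\chi_\V(t):=\prod_{i=0}^{n-1}\big(1-(-1)^{ai}\,t\big)=
\begin{cases}(1-t)^n&\text{if $a$ is even,}\\
(1-t)^{\lceil n/2\rceil}(1+t)^{\lfloor n/2\rfloor}&\text{if $a$ is odd.}\end{cases}$$
For a general $\V$, it is the product of the parity polynomials of the simple factors. Its coefficient of $t^r$ is denoted by $\chi_r$.
\end{definition}

\subsection{The rank of the optimal strategy}

\begin{theorem}\label{rank}
Let $L$ be admissible on a Euclidean Jordan algebra $\V$. Then, for $0\le r\le n$,
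$$\Pr(\rank\ox=r)=\Pr(\rank g^+=r)-\chi_r\,p(K).$$
Moreover, every set $B$ with a scale-free indicator satisfies
$$|\Pr(\ox\in B)-\Pr(g^+\in B)|\le2^{n-1}p(K).$$
\end{theorem}

\begin{proof}
The rank is scale-free, so by (\ref{law}) it suffices to prove
\begin{equation}\label{two}
\E\big[t^{\rank g^+}J_K(g)\big]=p(K)\,\chi_\V(t)\qquad\text{and}\qquad\E|J_K(g)|=2^np(K).
\end{equation}
For the second assertion we also use (\ref{gb}), which shows that the integral of $J_K(g)$ over any event is at most $\frac12\E|J_K(g)|$ in absolute value. All quantities in (\ref{two}) are multiplicative over the simple factors, so we assume that $\V$ is simple.

Outside the zero set of a nonzero polynomial, $z^2$ has distinct nonzero eigenvalues. Such a $z$ can be written uniquely as
$$z=\sum_{i=1}^n\varepsilon_iw_ie_i,\qquad0<w_1<\cdots<w_n,\quad\varepsilon_i=\pm1.$$
For $S\subseteq\{1,\ldots,n\}$, let $\Omega_S$ be the open set of these $z$ with $\{i:\varepsilon_i=1\}=S$. On $\Omega_S$ we have $\rank z^+=|S|$ and $R(z)=-\sum_iw_ie_i$. Thus $R$ maps $\Omega_S$ bijectively onto $\Omega_\emptyset$, which equals $-K$ up to a null set. Kor\'anyi's formula gives
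\begin{equation}\label{J}
J_K(z)=\prod_{i}(-\varepsilon_i)\ \prod_{j<i}\Big(-\frac{w_i-w_j}{\varepsilon_iw_i-\varepsilon_jw_j}\Big)^{a}.
\end{equation}
This is nonzero, so $R:\Omega_S\to\Omega_\emptyset$ is a diffeomorphism. It preserves norms, and hence the Gaussian density. Changing variables, we obtain
$$\E\big[\,|J_K(g)|;\,g\in\Omega_S\big]=\Pr(g\in\Omega_\emptyset)=p(K)\quad\text{for every }S.$$
Summing over $S$ gives the second formula in (\ref{two}).

As $w_i>w_j$ for $j<i$, the expression raised to the power $a$ in (\ref{J}) has the sign of $-\varepsilon_i$. So $J_K$ has the constant sign $\prod_{i\in S}(-1)^{1+a(i-1)}$ on $\Omega_S$, and
$$\E\big[t^{\rank g^+}J_K(g)\big]=p(K)\sum_S\prod_{i\in S}\big(-(-1)^{a(i-1)}t\big)=p(K)\,\chi_\V(t).\qedhere$$
\end{proof}

\begin{example}
For $\V=\R^n$, we have $p(K)=2^{-n}$, and the rank has generating function $2^{-n}\big((1+t)^n-(1-t)^n\big)$. Here the correction cancels every even rank.

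In an algebra of rank $3$, the symmetry $g\mapsto-g$ shows that $\rank g^+$ equals $0,1,2,3$ with probabilities $p,\frac12-p,\frac12-p,p$, where $p=p(K)$. On $\mathcal S^3$ the parity polynomial is $1-t-t^2+t^3$. Hence \emph{the optimal strategy on $\mathcal S^3$ has rank $1$ or $2$, each with probability exactly $\frac12$.}

On $\mathcal H^3$ the polynomial is $(1-t)^3$. The eigenvalues of $g$ have density proportional to $\prod_{j<i}(\lambda_i-\lambda_j)^2\exp(-\frac12\sum\lambda_i^2)$. By Andr\'eief's identity, $p$ is the determinant of $\big[\int_0^\infty\lambda^{i+j}\exp(-\lambda^2/2)\,d\lambda\big]_{i,j=0}^2$ divided by the same determinant with integrals over $\R$. This gives $p=(\pi-3)/(8\pi)$. So the ranks $1,2,3$ have probabilities
$$\frac{3(\pi-1)}{4\pi},\qquad\frac{3}{2\pi},\qquad\frac{\pi-3}{4\pi}.$$
Rank $2$ occurs almost half of the time, although both the rank and the dimension of the corresponding face are even.
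\end{example}

The next result gives the exact extent to which Theorem \ref{classical}(2) survives for generic games.

\begin{corollary}\label{survive}
Let the simple factors of $\V$ have ranks $n_1,\ldots,n_s$ and dimensions $d_1,\ldots,d_s$, and let $0\le r_l\le n_l$. Consider the skew-symmetric $L$ having an optimal strategy whose components have ranks $r_1,\ldots,r_s$. They form a Lebesgue null set if and only if
$$r_l\in\{0,n_l\}\ \text{ for all }l\qquad\text{and}\qquad\sum_{l:\,r_l=n_l}d_l\ \text{ is even.}$$
\end{corollary}

\begin{proof}
Apply (\ref{law}) to Gaussian $L$. The set is null if and only if $J_K=1$ almost everywhere on the set of $z$ for which $z^+$ has the given ranks. The latter set has positive measure. Each factor in (\ref{J}) has absolute value at most $1$, and strictly less if $\varepsilon_i\ne\varepsilon_j$. So $|J_K|<1$ there if $0<r_l<n_l$ for some $l$. Otherwise $J_K=\prod_{l:\,r_l=n_l}(-1)^{d_l}$.
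\end{proof}

\begin{corollary}
Let $L$ be admissible.
\begin{itemize}
\item[$(a)$] If $n\ge3$, then $\E\rank\ox=n/2$.
\item[$(b)$] On $\mathcal S^n$ $(a=1)$ and $\mathcal H^n$ $(a=2)$, as $n\to\infty$,
$$\frac{\rank\ox-n/2}{\sqrt{(\log n)/(a\pi^2)}}$$
converges in distribution to a standard normal variable.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ The polynomial $\chi_\V$ vanishes at $1$ to order at least $\lceil n/2\rceil\ge2$, so $\sum_rr\chi_r=0$. By symmetry, $\E\rank g^+=n/2$.

$(b)$ This limit law is known for the number of positive eigenvalues in the Gaussian orthogonal and unitary ensembles; see \cite{dv,orourke}. By Theorem \ref{rank} and Corollary \ref{cm}, the laws of $\rank\ox$ and $\rank g^+$ are within $2^{n-1-d/2}$ in total variation, and $d\ge n(n+1)/2$.
\end{proof}

Thus the rank fluctuates on the scale $\sqrt{\log n}$, whereas the support size in a symmetric matrix game fluctuates on the scale $\sqrt n$.

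\subsection{The algebraic degree of the optimal strategy}

Once its support is known, the optimal strategy of a generic symmetric matrix game is a rational function of $L$, given by Pfaffians. We now find the corresponding degree for the other cones. Extend the inner product bilinearly to $\V_\C:=\V\otimes\C$, and write $\PP$ for the projective space of $\V_\C$.

Let $X\ne\{0\},\V_\C$ be an irreducible algebraic cone. Its \emph{conormal variety} $\mathcal N\subseteq\PP\times\PP$ is the closure of the set $\mathcal N_0$ of pairs $([x],[y])$ with $x$ a smooth point of $X$ and $y\perp T_xX$. It is irreducible of dimension $d-2$, and $\langle x,y\rangle=0$ on it. With $h_1,h_2$ denoting the hyperplane classes of the two factors, the \emph{polar degrees} of $X$ are
$$\delta_j(X):=\int_{\mathcal N}h_1^{j-1}h_2^{d-1-j}\qquad(1\le j\le d-1).$$
Their sum is the Euclidean distance degree of $X$ in generic coordinates \cite{dhost}. We call $[x]$ \emph{critical} for a complex skew-symmetric $L$ if $x$ is a smooth point of $X$ and $L(x)\perp T_xX$.

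\begin{lemma}\label{critical}
A generic complex skew-symmetric $L$ has exactly $\sum_{j\text{ odd}}\delta_j(X)$ critical points. When this number is positive, the pairs $([x],L)$ with $L$ generic and $[x]$ critical form an irreducible variety.
\end{lemma}

\begin{proof}
On $\mathcal N$, consider the vector bundle $\mathcal E$ of rank $d-2$ with fiber $\operatorname{Hom}(\C x,\,x^\perp/\C y)$. Each skew-symmetric $L$ defines a section $s_L$ of $\mathcal E$. The map $L\mapsto L(x)$ is onto $x^\perp$: given $w\perp x$, take $L=wu^T-uw^T$ with $\langle u,x\rangle=1$. Therefore
$$\mathcal I:=\{([x],[y],L):([x],[y])\in\mathcal N,\ L(x)\in\C y\}$$
is a vector bundle over $\mathcal N$. It is irreducible and has the same dimension as the space of all $L$.

The points of $\mathcal I$ with $L(x)=0$, or with $([x],[y])\notin\mathcal N_0$, lie in a proper subvariety. So for generic $L$, every zero of $s_L$ lies in the smooth set $\mathcal N_0$ and has $[y]=[L(x)]$. The zeros then correspond bijectively to the critical points, which proves the second assertion. By generic smoothness, the zeros are simple. Hence their number is $\int_{\mathcal N}c_{d-2}(\mathcal E)$ (\cite{fulton}, Section 14.1).

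The bundle $x^\perp/\C y$ has total Chern class $1/((1+h_1)(1-h_2))$, and $\mathcal E$ is its tensor product with a line bundle of class $h_1$. So $c_{d-2}(\mathcal E)$ is the part of degree $d-2$ of
$$\frac1{(1-h_1)(1+h_1)(1-h_2)}=\sum_{i,l\ge0}h_1^{2i}h_2^{l}.$$
Integrating over $\mathcal N$ gives $\delta_1+\delta_3+\cdots$.
\end{proof}

For a linear subspace of dimension $j$, the only nonzero polar degree is $\delta_j=1$. The lemma then gives one critical point if $j$ is odd and none if $j$ is even, as in Theorem \ref{classical}.

Now let $\V$ be simple and $0<r<n$. The elements of rank $r$ in $K$ form a semialgebraic set $K_{(r)}$, which is one orbit of the identity component of the automorphism group of $K$ (\cite{fk}, Proposition IV.3.1). So its Zariski closure $X_r\subseteq\V_\C$ is irreducible, and is smooth at each $x\in K_{(r)}$ with $T_xX_r=T_xK_{(r)}\otimes\C$. Put $\mathrm{ED}_r:=\sum_j\delta_j(X_r)$.

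Take the Zariski closure of the set of pairs $([\ox],L)$, where $L$ is real and generic and $\rank\ox=r$. As in \cite{nrs}, the \emph{algebraic degree} $D_r$ is the number of points of this closure over a generic complex $L$. A rational formula for $\ox$ corresponds to $D_r=1$.

\begin{theorem}
Let $\V$ be simple and $0<r<n$. Then $D_r=\sum_{j\text{ odd}}\delta_j(X_r)$. For real, complex, and quaternion Hermitian matrices,
$$2D_r=\mathrm{ED}_r-\chi_r.$$
\end{theorem}

\begin{proof}
If $\ox\in K_{(r)}$ is optimal, the function $\langle\,\cdot\,,L(\ox)\rangle$ is nonnegative on $K_{(r)}$ and zero at $\ox$. So $[\ox]$ is critical on $X_r$. By Corollary \ref{survive}, the games with $\rank\ox=r$ have positive measure, and are thus Zariski dense. The pairs $([\ox],L)$ are therefore dense in the irreducible variety of Lemma \ref{critical}, which gives the first formula.

For the second, we must show that $\sum_j(-1)^j\delta_j(X_r)=\chi_r$. By the formula of L\^e and Teissier \cite{lt}, applied to a cone, $\sum_j(-1)^{\dim X_r-j}\delta_j(X_r)$ is the local Euler obstruction of $X_r$ at the origin. In our three cases, $X_r$ consists of the complex symmetric $n\times n$ matrices of rank at most $r$, all complex $n\times n$ matrices of rank at most $r$, or the complex skew-symmetric $2n\times2n$ matrices of rank at most $2r$. The obstructions of these varieties are known; see \cite{lr} and the references there. In the last two cases the obstruction is $\binom nr$. In the first it is $0$ if $r(n-r)$ is odd, and $\binom{\lfloor n/2\rfloor}{\lfloor r/2\rfloor}$ otherwise.

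In each case this is the Gaussian binomial coefficient $\binom nr_q$ at $q=(-1)^a$, and it vanishes when $ar(n-r)$ is odd. As $\dim X_r=r+a\binom r2+ar(n-r)$, we get
$$\sum_j(-1)^j\delta_j(X_r)=(-1)^rq^{\binom r2}\binom nr_q.$$
By the $q$-binomial theorem, this is the coefficient of $t^r$ in $\prod_{i=0}^{n-1}(1-q^it)=\chi_\V(t)$.
\end{proof}

\begin{example}
On $\mathcal S^3$, the nonzero polar degrees of $X_1$ and of $X_2$ are $3,6,4$, up to order \cite{nrs}. So $\mathrm{ED}_r=13$, $\chi_r=-1$, and $D_1=D_2=7$. Since the ranks $1$ and $2$ account for almost every game, no rational formula of Kaplansky's kind gives the optimal strategy on any set of games of positive measure.
\end{example}

\section{Concluding remarks}

Over any self-dual cone, the parity of symmetric games is expressed by the weight $1-J_K$, whatever the admissible distribution of the payoffs. Over a symmetric cone, this weight vanishes only on the even-dimensional direct factors, and its total effect on the rank is given by the parity polynomial. We have not treated orbits of transformations whose kernel has dimension two or more; such games are never completely mixed (\cite{gowda}, Theorem 1.1). The two appearances of $\chi_r$ were established by separate computations, and it would be of interest to derive one from the other.

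\end{document}
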